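\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\BB}{\mathbb{B}^d}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Capp}{\operatorname{Cap}}

\title{Lower bounds for estimating a diameter that is attained on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M_n$ be the largest interpoint distance of $n$ uniform random points in a
$d$-dimensional ellipsoid whose largest semi-axis has multiplicity $k$, where
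$2\le k<d$. Henze and Jammalamadaka showed that $M_n$ estimates the diameter at
the rate $n^{-2/\alpha}$, $\alpha=d+(3-k)/2$, with a Weibull limit of shape
$\alpha$. We prove that no estimator improves on this rate, or on the exponent
$\alpha$ of the tail, uniformly over those bodies in a small $C^2$-neighbourhood
of the ellipsoid whose diameter is still attained on a nondegenerate manifold of
dimension $k-1$. The bounds are non-asymptotic, and they hold around every
smooth, positively curved convex body with such a manifold. In contrast, a
uniform H\"older bound on the curvature permits a polynomially faster rate. For
bodies of constant width near the ball, which form the case $k=d$, we show that
the exponent $4/(d+3)$ of $M_n$ is optimal. The main lower bound rests on two
random convex bodies with different diameters that cannot be told apart until
the sample contains a nearly diametral pair.
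\end{abstract}

\section{Introduction and statement of the main results}\label{secintro}

Let $X_1,\ldots,X_n$ be independent and uniformly distributed in a convex body
$K\subset\R^d$, $d\ge2$. The largest interpoint distance
\[
M_n=\max_{1\le i<j\le n}\|X_i-X_j\|
\]
is the obvious estimator of the diameter $D(K)$. Its accuracy depends on the
size of the set of diametral pairs.

For the ball, the error $D(K)-M_n$ is of order $n^{-4/(d+3)}$; see Mayer and
Molchanov \cite{mm}. For an ellipsoid with a unique major axis, and for other
smooth bodies with one nondegenerate diametral pair, Schrempp \cite{sc} obtained
the order $n^{-2/(d+1)}$. Henze \cite{he} found the order $n^{-4/7}$ for an
oblate spheroid in $\R^3$. Henze and Jammalamadaka \cite{hj} then treated all
ellipsoids whose largest semi-axis has multiplicity $k\ge2$. With
\[
q=d-k,\qquad \alpha=q+\frac{k+3}{2},
\]
they proved that $\PP(n^{2/\alpha}(D(K)-M_n)>t)\to\exp(-bt^\alpha)$ for some
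$b>0$, and they asked for a theory covering other bodies whose diameter is
attained on a manifold.

These papers study one particular statistic, and there are reasons to expect
that it can be beaten. The volume of the convex hull of the sample is not a
rate-optimal estimator of the volume of $K$; the optimal rate
$n^{-(d+3)/(2d+2)}$ requires a correction, see Gayraud \cite{ga} and Baldin and
Rei\ss{} \cite{br}. Likewise, if a univariate tail has index $\alpha>2$ and
satisfies a second-order condition, the sample maximum is not a rate-optimal
estimator of the endpoint (Hall \cite{ha}). For the minimax theory of support
estimation we refer to \cite{kt,bru}. We know of no earlier minimax bound for a
diameter that is attained on a manifold of positive dimension.

This paper shows that the rate of \cite{hj} is nevertheless the best possible,
as long as the boundary is controlled only in the $C^2$-norm.

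Write $h_K(u)=\max_{x\in K}\langle x,u\rangle$, $u\in\Sp$, for the support
function. We call $K$ \emph{smooth} if $h_K$ is $C^\infty$ and
$R_K(u)=\nabla^2h_K(u)+h_K(u)I$ is positive definite on $u^\perp$ for each $u$,
the derivatives being taken on the sphere. The width function and the set of
diameter directions are
\[
w_K(u)=h_K(u)+h_K(-u),\qquad \Gamma(K)=\{u\in\Sp:w_K(u)=D(K)\}.
\]
A smooth body is \emph{of type $k$} if $\Gamma(K)$ is a compact submanifold of
dimension $k-1$ without boundary, on which the Hessian of $w_K$ has rank $q$. The
ellipsoid of \cite{hj}, with $k$ semi-axes of length $1$ and further semi-axes
$a_1,\ldots,a_q<1$, has width function $2(1-\sum_j(1-a_j^2)u_{k+j}^2)^{1/2}$ and
is therefore of type $k$. Type $d$ means constant width.

Fix a body $E$ of type $k$, for instance that ellipsoid. For $\eta>0$, put
\[
\cK_\eta=\{K\text{ of type }k:\ \|h_K-h_E\|_{C^2}\le\eta,\
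\Gamma(K)\text{ is diffeomorphic to }\Gamma(E)\}.
\]
The minimax error probability over a class $\cK$ is
\[
\cR_n(\varepsilon,\cK)=\inf_T\sup_{K\in\cK}\PP_K\bigl(|T-D(K)|>\varepsilon\bigr),
\]
where $T$ runs through all measurable functions of $X_1,\ldots,X_n$. In
particular, $T$ may depend on $E$, $\eta$ and $\varepsilon$.

\begin{theorem}\label{thm:main}
Let $E$ be of type $k$, where $2\le k\le d-1$, and let $\eta>0$ be sufficiently
small. Put
\[
\Lambda=\min\{n^2\varepsilon^\alpha,\ n\varepsilon^{1+q/2}\}.
\]
There are constants $c,C,\varepsilon_0>0$ such that, for all $n\ge2$ and
$0<\varepsilon\le\varepsilon_0$,
\[
\frac14\exp(-C\Lambda)\le\cR_n(\varepsilon,\cK_\eta)
\le\sup_{K\in\cK_\eta}\PP_K\bigl(D(K)-M_n>\varepsilon\bigr)\le\exp(-c\Lambda).
\]
\end{theorem}

If $\varepsilon=tn^{-2/\alpha}$ and $n$ is large, then $\Lambda=t^\alpha$. Thus
$n^{-2/\alpha}$ is the minimax rate, and in the worst case every estimator has a
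tail at least as heavy as a Weibull tail of shape $\alpha$. The upper bound is
elementary; the content of the theorem is the lower bound.

The next result shows that the $C^2$-norm cannot be replaced by a stronger
H\"older norm. Let $\cK_{\eta,\sigma}$ consist of all $K\in\cK_\eta$ with
$\|h_K-h_E\|_{C^{2,\sigma}}\le\eta$.

\begin{theorem}\label{thm:holder}
Let $E$, $k$ and $\eta$ be as in Theorem~\ref{thm:main}, and let
$0<\sigma\le1/2$.
\begin{enumerate}[label=\rm(\alph*)]
\item There is an estimator $T_n$ with
$T_n-D(K)=O_\PP(n^{-(2+\sigma)/(\alpha+\sigma)})$, uniformly in
$K\in\cK_{\eta,\sigma}$.
\item For some $c>0$ and all large $n$, we have
$\cR_n(cn^{-(2+2\sigma)/(\alpha+\sigma)},\cK_{\eta,\sigma})\ge1/5$.
\end{enumerate}
\end{theorem}

The two exponents do not coincide, but both exceed $2/\alpha$ and tend to
$2/\alpha$ as $\sigma\downarrow0$.

The construction behind Theorem~\ref{thm:main} moves the diameter manifold
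sideways, which is impossible if $k=d$. A different construction determines the
optimal exponent in that case, with an arbitrarily small polynomial loss.

\begin{theorem}\label{thm:width}
Let $E$ be the unit ball and let $\eta>0$ be sufficiently small, so that
$\cK_\eta$ is the class of smooth bodies of constant width with
$\|h_K-1\|_{C^2}\le\eta$. Then $D(K)-M_n=O_\PP(n^{-4/(d+3)})$ uniformly in
$K\in\cK_\eta$, whereas for every $\kappa>0$
\[
\liminf_{n\to\infty}\cR_n\bigl(n^{-4/(d+3)-\kappa},\cK_\eta\bigr)\ge\frac12.
\]
\end{theorem}

All lower bounds use Le Cam's comparison of two mixtures
\cite[Section~2.7.4]{ts}. The idea of choosing mixtures that agree until two
observations fall into linked cells is familiar from the estimation of nonlinear
functionals \cite{bm,rtlv}. The difficulty here is geometric: under both
mixtures, the width has to be \emph{exactly} maximal along a whole closed
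manifold, so the cells cannot be perturbed separately. After some preparations,
we solve this problem in Subsection~\ref{subfam} and prove
Theorem~\ref{thm:main} in Subsection~\ref{subcoup}. Subsections~\ref{subtail}
and \ref{subwidth} contain the proofs of the other two theorems.

\section{Proofs of the main results}\label{secmain}

\subsection{Local coordinates}\label{subloc}

We write $|A|$ for the volume of $A\subset\R^d$, $\BB$ for the unit ball, and
$\Gamma=\Gamma(E)$. The constants $c,C>0$ may change from line to line and do
not depend on $K$, $n$ or $\varepsilon$. We fix a smooth function
$\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

The following facts are standard \cite[Sections~2.5 and 3.2]{sch}. If $\eta$ is
small, every smooth function within $C^2$-distance $\eta$ of $h_E$ is the
support function of a smooth body $K$, and the eigenvalues of $R_K$ lie in a
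fixed interval $[r_1,r_2]\subset(0,\infty)$. The boundary point with outer
normal $u$ is $x_K(u)=\nabla h_K(u)+h_K(u)u$, and the derivative of $x_K$ is
$R_K$. By Blaschke's rolling theorems, $K$ lies between the balls of radii $r_1$
and $r_2$ that touch it at $x_K(u)$. Hence, for small $t$, the caps
$\Capp_K(u,t)=\{x\in K:\langle x,u\rangle\ge h_K(u)-t\}$ satisfy
\begin{equation}\label{caps}
|\Capp_K(u,t)|\asymp t^{(d+1)/2},\qquad
\Capp_K(u,t)\subset x_K(u)+C\sqrt t\,\BB ,
\end{equation}
and $\|x_K(u)-x_K(u')\|\asymp\|u-u'\|$. Points of $K$ at distance $r<r_1$ from
the boundary have unique coordinates $x=x_K(u)-ru$, and
\begin{equation}\label{normal}
\D x=\det(R_K(u)-rI)\,\D r\,\D u,
\end{equation}
where $\D u$ is surface measure.

For $e\in\Gamma$, let $V_e$ be the orthogonal complement in $e^\perp$ of the
tangent space of $\Gamma$. Then $\dim V_e=q$ and $V_{-e}=V_e$.

\begin{lemma}[Morse coordinates]\label{lemmorse}
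For some $r_0>0$ there is a diffeomorphism $u(\cdot,\cdot)$ from
$\{(e,y):e\in\Gamma,\,y\in V_e,\,\|y\|\le r_0\}$ onto a neighbourhood of
$\Gamma$ such that
\[
u(e,0)=e,\qquad u(-e,-y)=-u(e,y),\qquad w_E(u(e,y))=D(E)-\|y\|^2 .
\]
If $\eta$ is small and $K\in\cK_\eta$, then
$\Gamma(K)=\{u(e,y_K(e)):e\in\Gamma\}$, where $\|y_K\|\le r_0/2$ and $y_K$ is
Lipschitz, uniformly in $K$. Moreover, $\partial_y^2w_K(u(e,y))\le-I$, and
$D(K)-w_K(v)\ge c\operatorname{dist}(v,\Gamma(K))^2$ for all $v\in\Sp$.
\end{lemma}

\begin{proof}
Start with the tubular coordinates $(e+y)/\|e+y\|$. By Taylor's formula,
$D(E)-w_E=\langle Q(e,y)y,y\rangle$, where $Q$ is smooth, positive definite for
small $y$, and satisfies $Q(-e,-y)=Q(e,y)$. Taking $Q^{1/2}y$ as the new
variable gives the first assertion.

For small $\eta$, the function $y\mapsto w_K(u(e,y))$ has Hessian at most $-I$
and a unique maximizer $y_K(e)$, which lies in $\{\|y\|\le r_0/2\}$. By the
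implicit function theorem, $y_K$ is smooth and uniformly Lipschitz. Outside the
tube we have $w_K\le D(K)-c$. So $\Gamma(K)$ is contained in the graph of $y_K$.
Being a compact manifold of the same dimension, it is a union of components of
this graph. Since it has as many components as $\Gamma$, it is the whole graph.
The last assertion now follows from the bound on the Hessian.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lemupper}
Let $2\le k\le d$. For $n\ge2$, small $\varepsilon$ and $K\in\cK_\eta$, we have
$\PP_K(D(K)-M_n>\varepsilon)\le\exp(-c\Lambda)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemmorse} and \eqref{caps}, there are
$N\ge c\varepsilon^{-(k-1)/2}$ directions $u_j\in\Gamma(K)$ for which the $2N$
caps $\Capp_K(\pm u_j,\varepsilon/2)$ are disjoint. Each cap has probability at
least $v=c\varepsilon^{(d+1)/2}$. If both caps belonging to $u_j$ contain a
sample point, then $M_n\ge D(K)-\varepsilon$. Let $p_j$ be the probability of
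this event.

If $nv\le2$, splitting the sample into two halves gives
$p_j\ge(1-(1-v)^{\lfloor n/2\rfloor})^2\ge cn^2v^2$. If $nv>2$, then
$1-p_j\le2\exp(-nv)\le\exp(-nv/2)$. Multinomial counts are negatively associated
\cite{jp}, so the expectation of a product of nonnegative decreasing functions
of disjoint groups of counts is at most the product of the expectations. Hence
\[
\PP_K(D(K)-M_n>\varepsilon)\le\prod_j(1-p_j)\le\exp(-cN\min\{n^2v^2,nv\}).
\]
Since $Nv^2\ge c\varepsilon^\alpha$ and $Nv\ge c\varepsilon^{1+q/2}$, the lemma
follows.
\end{proof}

\subsection{Reduction to a testing problem}

It is convenient to give the statistician more information than the sample.

\begin{lemma}\label{lemtest}
Let $K^0,K^1$ be random elements of a class $\cK$, with non-random diameters
that differ by more than $2\varepsilon$. Suppose that
$K_-\subset K^i\subset K_+$ for fixed bodies with $|K_-|\ge|K_+|/2$. Let
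$Y_1,Y_2,\ldots$ be independent and uniform in $K_+$, independent of $K^i$, and
let $\cQ_i$ be the law of $(Y_m,\mathbf 1\{Y_m\in K^i\})_{m\le8n}$. Then
\[
\cR_n(\varepsilon,\cK)\ge\frac12\bigl(1-d_{\rm TV}(\cQ_0,\cQ_1)\bigr)-\exp(-2n).
\]
\end{lemma}

\begin{proof}
Given $K^i$, the first $n$ of the points $Y_m$ that fall into $K^i$ form a
uniform sample from $K^i$. By Hoeffding's inequality, they occur among
$Y_1,\ldots,Y_{8n}$ with probability at least $1-\exp(-2n)$. In that case, apply
an estimator $T$ to them and decide for the hypothesis whose diameter is closer
to $T$. Otherwise decide arbitrarily. Both error probabilities of this test are
at most $\sup_{K\in\cK}\PP_K(|T-D(K)|>\varepsilon)+\exp(-2n)$, and their sum is
at least $1-d_{\rm TV}(\cQ_0,\cQ_1)$.
\end{proof}

\subsection{Two families of bodies}\label{subfam}

In this and the next subsection, $2\le k\le d-1$. The parameters $\theta,\ell>0$
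are smaller than a suitable constant, and $c,C$ do not depend on them.

We cover $\Gamma$ by cells of size $\ell$, and we tilt the support function
across $\Gamma$ according to a label attached to each cell. If opposite cells
carry equal labels, the tilts cancel in the width. If their labels differ by one
step, the ridge of the width function moves sideways and rises. It rises by a
varying amount, and we level it by a correction that again cancels for equal
labels.

\begin{lemma}\label{lemfam}
There are an integer $L$ not depending on $\theta$ or $\ell$, a set
$J=-J\subset\Gamma$ with at most $C\ell^{-(k-1)}$ points, a vector
$s\in\{-1,1\}^J$ with $s_{-j}=-s_j$, and smooth bodies $K_\omega$,
$\omega\in(\Z/L\Z)^J$, with support functions $h_\omega$, such that the
following holds. Here $\bar\omega_j=\omega_{-j}$.
\begin{enumerate}[label=\rm(\roman*)]
\item The derivatives of $h_\omega-h_E$ of order $m\le3$ are bounded by
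$C\theta\ell^{2-m}$.
\item A change of $\omega_j$ affects $h_\omega$ only within distance $C\ell$ of
$j$.
\item If $\bar\omega=\omega+is$ with $i\in\{0,1\}$, then $K_\omega$ is of type
$k$, $\Gamma(K_\omega)$ is diffeomorphic to $\Gamma$, and
$D(K_\omega)=D(E)+i\theta^2\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be maximal among the symmetric $\ell$-separated subsets of $\Gamma$, and
choose any $s$ with $s_{-j}=-s_j$. Every $e\in\Gamma$ lies within distance
$\ell$ of $J$. Since $q\ge1$, we can choose unit vectors
$\nu_j=\nu_{-j}\in V_j$. With $\Pi_e$ denoting the orthogonal projection onto
$V_e$, put
\[
v_j(e)=\frac{\psi(\|e-j\|/\ell)}{\bigl(\sum_{i\in J}\psi(\|e-i\|/\ell)^2\bigr)^{1/2}}
\cdot\frac{\Pi_e\nu_j}{\|\Pi_e\nu_j\|}\in V_e
\]
for $\|e-j\|\le2\ell$, and $v_j(e)=0$ otherwise. The derivatives of $v_j$ of
order $m$ are $O(\ell^{-m})$, boundedly many $v_j$ are nonzero at any point, and
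\[
v_{-j}(-e)=v_j(e),\qquad \sum_{j\in J}\|v_j(e)\|^2=1 .
\]
A greedy colouring of the pairs $\{j,-j\}$ yields colours
$c_j=c_{-j}\in\{1,\ldots,B\}$, with $B$ independent of $\ell$, such that
$c_i\ne c_j$ whenever $0<\|i-j\|\le4\ell$. Let $L=2B+1$, and define
\[
g(e,\omega)=\sum_{j\in J}\frac{\cos(2\pi c_j\omega_j/L)}{\sqrt2\,\sin(\pi c_j/L)}\,v_j(e),
\qquad z(e,\omega)=g(e,\omega)-g(e,\omega+s).
\]
Then
\[
z(e,\omega+ts)=\sum_{j\in J}\sqrt2\,s_j
\sin\Bigl(\frac{2\pi c_j}{L}\bigl(\omega_j+(t+\tfrac12)s_j\bigr)\Bigr)v_j(e).
\]
The indices $j$ with $v_j(e)\ne0$ have distinct colours, so $c_i\pm c_j\not\equiv0$
modulo $L$ for any two of them. Also $2c_j\not\equiv0$. Their coefficients in
the last sum are therefore orthonormal functions of $t$ for the uniform
distribution on $\Z/L\Z$. Writing $F(e,\omega)=\|z(e,\omega)\|^2-1$, we obtain
\begin{equation}\label{orbit}
\sum_{t=0}^{L-1}F(e,\omega+ts)=0\qquad\text{for all }e\text{ and }\omega .
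\end{equation}
Our correction is
\[
a(e,\omega)=\frac1L\sum_{t=0}^{L-1}t\,F(e,\omega+ts).
\]
A shift of the summation index and \eqref{orbit} give
\begin{equation}\label{cobound}
a(e,\omega)-a(e,\omega+s)=1-\|z(e,\omega)\|^2 .
\end{equation}
Furthermore, $g(-e,\omega)=g(e,\bar\omega)$ and $\bar s=-s$, whence
$F(-e,\omega+ts)=F(e,\bar\omega-(t+1)s)$. Replacing $t$ by $L-1-t$ and using
\eqref{orbit} once more, we find
\begin{equation}\label{odd}
a(-e,\omega)=-a(e,\bar\omega).
\end{equation}

Now define
\[
h_\omega(u(e,y))=h_E(u(e,y))+\psi(\|y\|/\ell)
\bigl\{2\theta\ell\langle y,g(e,\omega)\rangle+\theta^2\ell^2a(e,\omega)\bigr\}
\]
in the tube of Lemma~\ref{lemmorse}, and $h_\omega=h_E$ outside it. Properties
(i) and (ii) hold because $g(e,\cdot)$ and $a(e,\cdot)$ involve only the
boundedly many labels $\omega_j$ with $\|e-j\|\le2\ell$. By (i), $h_\omega$ is
the support function of a smooth body. By \eqref{odd}, its width in direction
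$u(e,y)$ is
\[
D(E)-\|y\|^2+\psi(\|y\|/\ell)\bigl\{2\theta\ell\langle y,g(e,\omega)-g(e,\bar\omega)\rangle
+\theta^2\ell^2\bigl(a(e,\omega)-a(e,\bar\omega)\bigr)\bigr\}.
\]
If $\bar\omega=\omega$, the width function equals $w_E$. If
$\bar\omega=\omega+s$, then by \eqref{cobound} the width for $\|y\|\le\ell$ is
exactly
\[
D(E)+\theta^2\ell^2-\|y-\theta\ell z(e,\omega)\|^2 .
\]
For $\ell\le\|y\|\le2\ell$ it is at most $D(E)-\ell^2+C\theta\ell^2\le D(E)$,
and elsewhere it equals $w_E$. Since $\theta\|z\|<1$, the maximum is attained
precisely on the graph $y=\theta\ell z(e,\omega)$, and it is nondegenerate in
$y$. This proves (iii).
\end{proof}

\subsection{Comparison of the two families}\label{subcoup}

\begin{lemma}\label{lemlower}
If $\cK$ contains the bodies in Lemma~\ref{lemfam}\,{\rm(iii)}, then for all
$n\ge2$
\[
\cR_n(\theta^2\ell^2/3,\cK)\ge
\frac14\exp\bigl(-C\min\{n^2\theta^2\ell^{2\alpha},\,n\theta\ell^{q+2}\}\bigr).
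\]
\end{lemma}

\begin{proof}
Let $K^i=K_\omega$, where $\omega$ is uniformly distributed on the set
$\{\bar\omega=\omega+is\}$. For both values of $i$, the pairs
$(\omega_j,\omega_{-j})$ are independent, and each single label is uniform.

Let $\delta=C\theta\ell^2$ bound $|h_\omega-h_E|$, and let $K_\pm$ have support
functions $h_E\pm\delta$. Let $A_j$ be the union of the caps
$\Capp_{K_+}(u,2\delta)$ with $\|u-j\|\le C\ell$, where $C$ is the constant in
(ii). If $x\in K_+\setminus A_j$, then
$\langle x,u\rangle<h_E(u)-\delta\le h_\omega(u)$ for all these $u$ and all
$\omega$. Hence $\mathbf 1\{x\in K_\omega\}$ does not depend on $\omega_j$.

Let $G$ be the event that there is no $j$ for which both $A_j$ and $A_{-j}$
contain one of $Y_1,\ldots,Y_{8n}$. For each configuration in $G$, the
indicators $\mathbf 1\{Y_m\in K_\omega\}$ depend on at most one label from each
pair. They therefore have the same joint law under both hypotheses, and
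\begin{equation}\label{tvg}
1-d_{\rm TV}(\cQ_0,\cQ_1)\ge\PP(G).
\end{equation}

The set $A_j$ lies within $2\delta$ of the boundary of $K_+$ and, by
\eqref{caps}, within $O(\ell)$ of $x_{K_+}(j)$. Thus $A_j\cap A_{-j}=\emptyset$,
and \eqref{normal} gives $\PP(Y_1\in A_j)\le v:=C\theta\ell^{d+1}$. Let
$N=C\ell^{-(k-1)}$ bound the cardinality of $J$. We may assume that
$Nv\le1/128$.

If $nv\ge1$, we use $\PP(G)\ge(1-Nv)^{8n}\ge\exp(-16nNv)$. If $nv<1$, we apply
the Lov\'asz local lemma \cite[Lemma~5.1.1]{as} in the following form. If each
of $M$ events has probability at most $x(1-x)^\Delta$ and is independent of the
family of all but at most $\Delta$ of the others, then none of them occurs with
probability at least $(1-x)^M$. For $m<m'$, the event that $Y_m\in A_j$ and
$Y_{m'}\in A_{-j}$ for some $j$ has probability at most $p=Nv^2$. Here
$M\le32n^2$ and $\Delta\le16n$. Since $np\le1/128$, we may take $x=2p$, and so
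$\PP(G)\ge\exp(-128n^2p)$.

In both cases $\PP(G)\ge\exp(-\Lambda')$, where
$\Lambda'=128\min\{n^2Nv^2,nNv\}\le n$. By Lemma~\ref{lemtest} and \eqref{tvg},
\[
\cR_n(\theta^2\ell^2/3,\cK)\ge\tfrac12\exp(-\Lambda')-\exp(-2n)\ge\tfrac14\exp(-\Lambda').
\]
Finally, $Nv^2\le C\theta^2\ell^{2\alpha}$ and $Nv\le C\theta\ell^{q+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ so small that Lemma~\ref{lemfam}\,(i) implies
$\|h_\omega-h_E\|_{C^2}\le\eta$. Lemma~\ref{lemlower} with
$\ell=\sqrt{3\varepsilon}/\theta$ gives the first inequality. The second follows
by taking $T=M_n$, and the third is Lemma~\ref{lemupper}.
\end{proof}

\subsection{The two-point tail under a H\"older condition}\label{subtail}

The following lemma extends the two-point estimate of \cite{hj} to
$\cK_{\eta,\sigma}$ and adds a remainder term. We write $D=D(K)$.

\begin{lemma}\label{lemtail}
Uniformly in $K\in\cK_{\eta,\sigma}$, there are numbers $b_K\asymp1$ such that,
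as $\varepsilon\downarrow0$,
\[
\PP_K(\|X_1-X_2\|\ge D-\varepsilon)=b_K\varepsilon^\alpha\bigl(1+O(\varepsilon^{\sigma/2})\bigr),
\]
and $\sup_{x\in K}\PP_K(\|x-X_1\|\ge D-\varepsilon)=O(\varepsilon^{(d+1)/2})$.
\end{lemma}

\begin{proof}
Suppose that $x,x'\in K$ and $\|x-x'\|\ge D-\varepsilon$, and let $v$ be the
direction of $x-x'$. Then $x\in\Capp_K(v,\varepsilon)$,
$x'\in\Capp_K(-v,\varepsilon)$ and $w_K(v)\ge D-\varepsilon$. Consequently,
\[
x=x_K(u)-ru,\qquad x'=x_K(-u')+r'u',\qquad 0\le r,r'\le\varepsilon,
\]
where $u$ and $u'$ lie within $O(\sqrt\varepsilon)$ of $v$, and $v$ lies within
$O(\sqrt\varepsilon)$ of $\Gamma(K)$. Together with \eqref{normal}, this proves
the second assertion.

Write $u=u(e,y_K(e)+y)$ and $\bar u=u(e,y_K(e))$, and let $\xi,\xi'$ be the
projections of $u,u'$ onto $\bar u^\perp$. Then $y$, $\xi$ and $\xi'$ are
$O(\sqrt\varepsilon)$, and $\xi=Py+O(\varepsilon)$ with
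$P=\partial_yu(e,y_K(e))$. Put $R=R_K(\bar u)$ and $R'=R_K(-\bar u)$. We
integrate $\D x_K=R_K\,\D u$ along a geodesic, using that this vector is
orthogonal to $u$. It follows that $x_K(u)-x_K(\bar u)$ has the component
$R\xi+O(\varepsilon^{(1+\sigma)/2})$ in $\bar u^\perp$ and the component
$-\frac12\langle R\xi,\xi\rangle+O(\varepsilon^{1+\sigma/2})$ along $\bar u$.
The same argument applies at $-\bar u$. Since
$x_K(\bar u)-x_K(-\bar u)=D\bar u$, we obtain
\begin{equation}\label{expand}
D-\|x-x'\|=r+r'+\Phi(Py,\xi')+O(\varepsilon^{1+\sigma/2}),
\end{equation}
where
$\Phi(\xi,\xi')=\frac12\langle R\xi,\xi\rangle+\frac12\langle R'\xi',\xi'\rangle-\|R\xi+R'\xi'\|^2/(2D)$.
The expansion holds whenever $r+r'+\|y\|^2+\|\xi'\|^2=O(\varepsilon)$.

The matrix $W=DI-R-R'=-\nabla^2w_K(\bar u)$ is positive semidefinite, and
$\langle WPy,Py\rangle\ge\|y\|^2$ by Lemma~\ref{lemmorse}. The identity
\[
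2\Phi(\xi,\xi')=\min_{p\in\bar u^\perp}\bigl\{\langle R(\xi-p),\xi-p\rangle
+\langle R'(\xi'-p),\xi'-p\rangle+\langle Wp,p\rangle\bigr\}
\]
shows that $\Phi(\xi,\xi')\ge c(\|\xi-\xi'\|^2+\langle W\xi,\xi\rangle)$. Hence
$\Phi(Py,\xi')\asymp\|y\|^2+\|\xi'\|^2$.

By \eqref{normal}, the density of $(X_1,X_2)$ in the variables
$(e,y,\xi',r,r')$ is, on the relevant region, the product of
$1+O(\varepsilon^{\sigma/2})$ and a function of $e$ that is bounded above and
below. For fixed $e$, by \eqref{expand}, the event in question lies between the
two sets
\[
\{r,r'\ge0,\ r+r'+\Phi(Py,\xi')\le\varepsilon_\pm\},\qquad
\varepsilon_\pm=\varepsilon\pm C\varepsilon^{1+\sigma/2}.
\]
By scaling, their volumes equal $\varepsilon_\pm^{2+(q+d-1)/2}=\varepsilon_\pm^\alpha$
times a function of $e$ that is bounded above and below. Integration over
$\Gamma$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
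(a) As in univariate endpoint estimation \cite{ha}, we use intermediate order
statistics. Let $M^{(j)}$ be the $j$th largest interpoint distance. Put
$\varepsilon_n=n^{-2/(\alpha+\sigma)}$,
$m=\lceil n^2\varepsilon_n^\alpha\rceil=\lceil\varepsilon_n^{-\sigma}\rceil$ and
\[
T_n=M^{(m)}+\frac{M^{(m)}-M^{(2m)}}{2^{1/\alpha}-1}.
\]
Let $N_n(\varepsilon)$ count the pairs at distance at least $D-\varepsilon$. For
$\varepsilon\asymp\varepsilon_n$, Lemma~\ref{lemtail} gives
\[
\BE N_n(\varepsilon)=\binom n2b_K\varepsilon^\alpha+O(\sqrt m),\qquad
\operatorname{Var}N_n(\varepsilon)=O\bigl(m+mn\varepsilon^{(d+1)/2}\bigr)=O(m).
\]
The last step uses $\alpha+\sigma\le d+1$. Define $t_j$ by
$\binom n2b_Kt_j^\alpha=j$. Chebyshev's inequality at
$\varepsilon=t_j(1\pm Am^{-1/2})$, with $A$ large, shows that
$D-M^{(j)}=t_j+O_\PP(\varepsilon_nm^{-1/2})$ for $j\in\{m,2m\}$, uniformly in
$K$. Since $t_{2m}=2^{1/\alpha}t_m$, the leading terms cancel, and
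$T_n-D=O_\PP(\varepsilon_n^{1+\sigma/2})$.

(b) Take $\ell=n^{-1/(\alpha+\sigma)}$ and $\theta=\theta_1\ell^\sigma$ with a
small constant $\theta_1$. By Lemma~\ref{lemfam}\,(i),
$\|h_\omega-h_E\|_{C^{2,\sigma}}\le C\theta_1\le\eta$. Since
$n^2\theta^2\ell^{2\alpha}=\theta_1^2$ and
$\theta^2\ell^2=\theta_1^2\ell^{2+2\sigma}$, the assertion follows from
Lemma~\ref{lemlower}.
\end{proof}

\subsection{Bodies of constant width}\label{subwidth}

The upper bound in Theorem~\ref{thm:width} is contained in
Lemma~\ref{lemupper}. For the lower bound, we first blur the unit ball by local
random translations. We then add much smaller bumps, which preserve the width
but reduce the volume. By adjusting their frequency, we imitate the effect of a
dilation on the probability that a given point is covered.

Fix $\kappa>0$ and a small constant $\theta>0$, and put
\[
\ell=n^{-2/(d+3)},\quad \lambda=n^{-\kappa/(d+3)},\quad \ell_1=\lambda\ell,\quad
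\tau=\lambda\ell^2,\quad H=\log^2n .
\]
Note that $\ell_1^2=\lambda\tau$, $\tau\le\ell_1$ and $\tau H=o(\ell^2)$.
Throughout, $n$ is large, constants may depend on $\theta$ and $\kappa$, and
$\widetilde O(x)$ means $O(x\log^Cn)$. A quantity is \emph{negligible} if it is
$O(n^{-A})$ for every $A$. We use the following observation: if
$|h_K-1|\le r^2/8$ with $r\le1$, then the radial function of $K$ at $u$ is
\begin{equation}\label{radial}
\min\{h_K(v)/\langle u,v\rangle:\ \|v-u\|\le r\}.
\end{equation}
Indeed, for every other $v$ with $\langle u,v\rangle>0$ the quotient exceeds
$h_K(u)$.

\medskip\noindent\emph{The bumps.} For $e\in\Sp$, let $B_e$ be the body of
constant width $2$ with support function $1+b_e$, where
\[
b_e(u)=\theta\ell_1^2\bigl\{\psi(\|u-e\|/\ell_1)-\psi(\|u+e\|/\ell_1)\bigr\}.
\]
By \eqref{radial}, the function $\beta_e=\mathbf 1_{B_e}-\mathbf 1_{\BB}$ is
supported within $\ell_1^2$ of $\Sp$ and within $4\ell_1$ of $\pm e$, and it is
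nonnegative near $e$. Put
\[
m_\pm=\ell_1^{-(d+1)}\int_{\pm\langle y,e\rangle>0}\beta_e(y)\,\D y .
\]
The volume of the body with support function $1+rb_e$ has the derivative
$\int b_e\det(I+r(\nabla^2b_e+b_eI))\,\D u$ with respect to $r$. Since
$\int b_e\,\D u=0$, integration by parts yields
\[
|B_e|-|\BB|=\frac12\int\bigl((d-1)b_e^2-\|\nabla b_e\|^2\bigr)\D u
+O(\theta^3\ell_1^{d+1}),
\]
where the implied constant does not depend on $\theta$. For small $\theta$, the
gradient term dominates. As $m_+\ge0$, we conclude that
\begin{equation}\label{masses}
|m_\pm|\le C,\qquad m_++m_-\le-c,\qquad m_+-m_-\ge c .
\end{equation}

\medskip\noindent\emph{The random body.} Let $(e_j,t_j)$ be the points of a
Poisson process on $\Sp\times[0,H]$ with intensity $\ell^{-(d-1)}\D e\,\D t$,
numbered by increasing $t_j$. They carry independent marks $U_j$, uniform on
$[0,1]$, and $z_j\in\R^d$, with density $\phi(z)$ proportional to
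$\exp(-\sqrt{1+\|z\|^2})$. Define the even functions
\[
\psi_j(u)=\psi(\|u-e_j\|/\ell)+\psi(\|u+e_j\|/\ell),\qquad
\chi_j=\psi_j\prod_{i<j}(1-\psi_i).
\]
This is a smoothed version of Matheron's dead leaves model. As in Mat\'ern's
hard-core thinning, call $j$ \emph{free} if $\|e_i\pm e_j\|>3\ell$ for both
signs and all $i<j$. In that case, within distance $\ell$ of $\pm e_j$, we have
$\chi_j=1$ and all other $\chi_i$ vanish. The free points have a constant
intensity $\gamma\asymp\ell^{-(d-1)}$ on $\Sp$.

Decompose $z=z_1e+z'$ with $z'\perp e$, and let $\zeta$ be the uniform density
on the unit ball of $e^\perp$. For a smooth function $f$ with support in
$[-5H,5H]$, put
\[
F_f(z,e)=\frac{f(z_1)\zeta(z')}{\phi(z)},\qquad
\|f\|_i=\max_{0\le l\le i}\sup_t\exp(|t|)\,|f^{(l)}(t)| .
\]
Then $|F_f|\le C\|f\|_0$. Assuming $|F_f|\le1/2$, we call $j$ \emph{active} if
it is free and $U_j\le1/2+F_f(z_j,e_j)$. Define
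\[
h_f(u)=1+\tau\sum_j\chi_j(u)\langle z_j,u\rangle+\sum_{j\text{ active}}b_{e_j}(u),
\qquad
\rho_f(u)=\min_{\|v-u\|\le\ell}\frac{h_f(v)}{\langle u,v\rangle}.
\]
The variable $\rho_f(u)$ depends only on the marked points with $e_j$ within
$5\ell$ of $\pm u$. By rotation invariance,
$P_f(t)=\PP(\rho_f(u)\ge1+\tau t)$ does not depend on $u$. A subscript $0$ will
refer to $f=0$.

Let $\cE_1$ be the event that every $u$ lies within $\ell$ of at least one, and
within $3\ell$ of at most $H^2$, of the points $\pm e_j$. On this event
$\sum_j\chi_j=1$. Let $\cE=\cE_1\cap\{\max_j\|z_j\|\le H\}$. Poisson tail bounds
on an $\ell/2$-net and a union bound show that $\PP(\cE^c)$ is negligible. On
$\cE$, the odd function $h_f-1$ is bounded by $\tau(H+1)$, and its $C^2$-norm is
at most $\eta/2$ if $\theta$ is small and $n$ is large. Thus $h_f$ is the
support function of a smooth body $K_f$ of constant width $2$. By
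\eqref{radial}, its radial function is $\rho_f$.

\begin{lemma}\label{lemsmooth}
The function $P(t)=\PP(\rho_0(u)\ge1+\tau t\mid\cE_1)$ is smooth. For each
$i\ge1$, we have $P^{(i)}(t)=\widetilde O(\exp(-|t|))$ uniformly for $|t|\le5H$.
\end{lemma}

\begin{proof}
Condition on all $(e_j,t_j,U_j)$, assuming that $\cE_1$ occurs. Since $f=0$,
this determines the active indices. Then $\rho_0(u)$ is a function of the at
most $H^2$ vectors $z_j$ with $e_j$ within $3\ell$ of $\pm u$. Adding $ru$ to
each of them increases $\rho_0(u)$ by exactly $\tau r$. The conditional
probability $\pi(t)$ of $\{\rho_0(u)\ge1+\tau t\}$ therefore satisfies
\[
\pi(t+r)=\int\mathbf 1\{\rho_0(u)\ge1+\tau t\}\prod_j\phi(z_j+ru)\,\D z_j .
\]
Every derivative of $\phi$ is $O(\phi)$, so
$|\pi^{(i)}(t)|\le C_iH^{2i}\pi(t)$. The complementary event gives the same
bound with $1-\pi(t)$. If $|t|\le5H$ and all the relevant $z_j$ have norm less
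than $|t|-1$, then $|\rho_0(u)-1|<\tau|t|$. Hence
\[
\min\{\pi(t),1-\pi(t)\}\le H^2\int_{\|z\|\ge|t|-1}\phi(z)\,\D z=\widetilde O(\exp(-|t|)),
\]
and the lemma follows by averaging.
\end{proof}

\begin{lemma}\label{lemresp}
Let $Af(t)=m_+f(t)+m_-f(-t)$. There are a number $\mu\asymp\lambda^d$ and a
linear operator $S$ on smooth functions with support in $[-5H,5H]$ such that,
whenever $|F_f|\le1/2$,
\[
P_f(t)-P_0(t)=\mu\,(Af+Sf)(t),\qquad |t|\le2H,
\]
up to an error that is negligible uniformly in $f$ and $t$. Moreover,
$\|Sf\|_i\le C_i\lambda\|f\|_{i+1}$ for each $i\ge0$. If $f$ is supported in
$[-a,a]$, then $Sf$ is supported in $[-a-1,a+1]$.
\end{lemma}

\begin{proof}
On $\cE$, let $K_*$ be the body obtained by omitting all bumps. If $j$ is
active, then within distance $\ell$ of $\pm e_j$ the support functions of $K_f$
and $K_*$ coincide with those of $B_{e_j}+\tau z_j$ and $\BB+\tau z_j$,
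respectively. The bump lives within $2\ell_1=o(\ell)$ of $\pm e_j$. Therefore
\eqref{radial}, with $r=\ell/4$, shows that
\[
\mathbf 1_{K_f}(x)=\mathbf 1_{K_*}(x)+\sum_{j\text{ active}}\beta_{e_j}(x-\tau z_j).
\]
The sum is always bounded by the number of Poisson points, so its expectation
over $\cE^c$ is negligible. By Campbell's formula, up to a negligible error,
\[
P_f(t)-P_0(t)=\gamma\int_{\Sp}\int f(z_1)\zeta(z')\beta_e(x-\tau z)\,\D z\,\D e,
\qquad\|x\|=1+\tau t .
\]
By rotation invariance, we may instead fix $e$ and integrate over the direction
of $x$. The resulting integral is $r^{1-d}$ times the density, at $r=1+\tau t$,
of the image of the signed measure $f(z_1)\zeta(z')\beta_e(y)\,\D z\,\D y$ under
$(z,y)\mapsto\|y+\tau z\|$. Write $y=y_1e+y'$. On the support of this measure,
the equation $\|y+\tau z\|=1+\tau t$ is equivalent to
\[
z_1=\Psi(t):=\tau^{-1}\Bigl(\pm\sqrt{(1+\tau t)^2-\|y'+\tau z'\|^2}-y_1\Bigr),
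\]
where the sign is that of $y_1$. The expression for $P_f(t)-P_0(t)$ thus becomes
\begin{equation}\label{response}
\gamma\tau^{-1}(1+\tau t)^{1-d}\iint f(\Psi(t))\,|\Psi'(t)|\,\beta_e(y)\zeta(z')\,\D y\,\D z' .
\end{equation}
Both $\|y'+\tau z'\|^2$ and $|y_1\mp1|$ are $O(\ell_1^2)=O(\lambda\tau)$. Hence,
for $|t|\le6H$, the functions $\Psi(t)\mp t$ and $(1+\tau t)^{1-d}-1$ and each
of their derivatives are $O(\lambda)$.

Put $\mu=\gamma\tau^{-1}\ell_1^{d+1}\asymp\lambda^d$. If we replace $\Psi(t)$ by
$\pm t$ and $(1+\tau t)^{1-d}$ by $1$, then \eqref{response} turns into
$\mu Af(t)$. Let $\mu Sf$ be the difference for $|t|\le6H$, and zero otherwise.
Since $\int|\beta_e|=O(\ell_1^{d+1})$, the asserted properties of $S$ follow
from the chain rule and the mean value theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $\delta=\lambda^{d+1}\tau$ and $t^*=(t-\delta/\tau)/(1+\delta)$, so that
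$\PP((1+\delta)\rho_0(u)\ge1+\tau t)=P_0(t^*)$. For $|t|\le4H$ we have
$t^*-t=O(\lambda^{d+1})$. By Lemma~\ref{lemsmooth}, the function
\[
g(t)=\psi\bigl(|t|/(2H)\bigr)\bigl(P(t^*)-P(t)\bigr)
\]
satisfies $\|g\|_i=\widetilde O(\lambda^{d+1})$ for each $i$. The operator $A$
multiplies even functions by $m_++m_-$ and odd functions by $m_+-m_-$. By
\eqref{masses}, it has an inverse that is bounded in each norm $\|\cdot\|_i$ and
preserves support in symmetric intervals. Choose a fixed integer $M$ with
$\lambda^M\le n^{-3}$, and put
\[
f=\mu^{-1}A^{-1}\sum_{i=0}^{M-1}(-SA^{-1})^ig .
\]
Then $f$ is supported in $[-5H,5H]$ and $\|f\|_0=\widetilde O(\lambda)$, so that
$|F_f|\le1/2$. Moreover, $\mu(A+S)f=g-(-SA^{-1})^Mg$. Since $P-P_0$ is
negligible, Lemma~\ref{lemresp} gives
\begin{equation}\label{match}
|P_f(t)-P_0(t^*)|\le n^{-2},\qquad|t|\le2H .
\end{equation}

We apply Lemma~\ref{lemtest} with $K^0=K_f$ and $K^1=(1+\delta)K_0$, both
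conditioned on $\cE$, and with $K_\pm=(1\pm2\tau H)\BB$. These random bodies
belong to $\cK_\eta$ and have diameters $2$ and $2+2\delta$. For a point
$Y_m=ru$ in the shell $K_+\setminus K_-$, replace the indicators of $K^0$ and
$K^1$ by $\mathbf 1\{r\le\rho_f(u)\}$ and $\mathbf 1\{r\le(1+\delta)\rho_0(u)\}$,
and drop the conditioning. This changes $\cQ_0$ and $\cQ_1$ by at most
$\PP(\cE^c)$ in total variation.

The probability that two of $Y_1,\ldots,Y_{8n}$ lie in the shell and have
directions $u,u'$ with $\|u-u'\|\le10\ell$ or $\|u+u'\|\le10\ell$ is
\[
O(n^2\tau^2H^2\ell^{d-1})=O(\lambda^2H^2)\to0 .
\]
For every other configuration of the $Y_m$, the new indicators depend on
disjoint parts of the Poisson process and are therefore independent. By
\eqref{match}, their success probabilities under the two hypotheses differ by at
most $n^{-2}$. Hence $d_{\rm TV}(\cQ_0,\cQ_1)\to0$, and
$\cR_n(\delta/2,\cK_\eta)\ge1/2-o(1)$. Finally,
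$\delta/2=\lambda^{d+2}\ell^2/2\ge n^{-4/(d+3)-\kappa}$ for large $n$.
\end{proof}

\section{Remarks and open problems}

\begin{remark}
For $d=3$ and $k=2$, Theorem~\ref{thm:main} identifies the order $n^{-4/7}$ of
\cite{he} as a minimax rate. The statistic $M_n$ attains the rate
$n^{-2/\alpha}$ without knowledge of $E$ or $k$, whereas the lower bound applies
to estimators that know both.
\end{remark}

\begin{remark}
The lower bounds concern a nonparametric neighbourhood of $E$, and the lack of
symmetry of its members is essential. If $K\in\cK_\eta$ is known to be symmetric
about the origin, then $2\max_i\|X_i\|\le D(K)$ has error
$O_\PP(n^{-2/(q+2)})$, because it suffices to hit one of the caps in the proof
of Lemma~\ref{lemupper}. For $k\ge2$ this is faster than $n^{-2/\alpha}$.
\end{remark}

\begin{remark}
For every $d\ge2$ we have $4/(d+3)<(d+3)/(2d+2)$. By Theorem~\ref{thm:width} and
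\cite{ga,br}, the width of a body of constant width is therefore harder to
estimate than its volume. For $d\ge6$, it cannot be estimated at the rate
$n^{-1/2}$ uniformly over $\cK_\eta$.
\end{remark}

Several questions remain open. We do not know the minimax exponent over
$\cK_{\eta,\sigma}$, which Theorem~\ref{thm:holder} places between
$(2+\sigma)/(\alpha+\sigma)$ and $(2+2\sigma)/(\alpha+\sigma)$. Nor do we know
whether the factor $n^{-\kappa}$ in Theorem~\ref{thm:width} can be removed.

In Lemma~\ref{lemfam}, the diameter manifold is displaced by $O(\theta\ell)$. It
would be interesting to know whether $n^{-2/\alpha}$ remains the optimal rate
for $k<d$ when $\Gamma(K)$ is known exactly. Finally, one may ask for the best
constants in Theorem~\ref{thm:main} and for their dependence on $\eta$.

\end{document}
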